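# Spectral Gap and Mixing Time of Random Lindblad Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lindblad generators on $N\times N$ matrices with a fixed number $m$ of complex Ginibre jump operators and a fixed dissipative coupling $\gamma>0$. With a GUE Hamiltonian and any $m\ge1$, we prove that the spectral gap converges almost surely, as $N\to\infty$, to the root of an explicit integral equation. For every $m$ and $\gamma$ this root is strictly smaller than the rate predicted from the evolution between jumps. The ratio of the two tends to one at weak and at strong coupling, which proves a scaling conjectured by Can. For these generators, and for pure dissipators with $m\ge2$, we also prove cutoff in trace distance at time $(\bar s/S)\log N$. Here $\bar s$ is the mean waiting time between jumps and $S$ is the von Neumann entropy emitted per jump.

## I. Introduction

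How long does an open quantum system take to forget its initial state? The spectral gap of the generator gives the final rate of decay. The mixing time tells us when every initial state has come close to the steady state. Neither is easily read off from averaged spectral data, since both can depend on a vanishing fraction of the modes.

Can [1] took up this question for random generators. He showed that the averaged trace of the propagator, the dissipative form factor, does not feel the recycling term at leading order in $N$. Its decay rate is then $2\delta$, where $\delta$ is the gap of the non-Hermitian Hamiltonian acting between jumps. He identified $2\delta$ with the gap of the Lindbladian through an exchange of limits, which he noted was not rigorous, and concluded that such systems mix rapidly.

In this paper we determine the gap in the presence of a Hamiltonian, and the mixing time with or without one. The recycling term turns out to lower the gap.

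*Open quantum systems.* We consider the generator
$$\mathcal L[X]=-KX-XK^*+\mathcal J[X],\qquad K=i\alpha H+\gamma\sum_{a=1}^mL_a^*L_a,\qquad \mathcal J[X]=2\gamma\sum_{a=1}^mL_aXL_a^* .\tag{1}$$
Here $H$ is GUE and the $L_a$ are complex Ginibre matrices, all independent, with entries of variance $1/N$. The parameters $m$ and $\gamma>0$ are fixed, and there are two cases:

- **(H)** $\alpha=1$ and $m\ge1$;
- **(D)** $\alpha=0$ and $m\ge2$.

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, $\|\cdot\|_\beta$ for Schatten (quasi-)norms, and $\|\cdot\|$ for operator norms. Superoperators act on the Hilbert–Schmidt space unless otherwise indicated. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\sqrt N}$. Constants never depend on $N$.

### A. Basic Definitions and Main Results

**Definition 1 (Gap and distance).** The gap $\Delta_N$ is minus the largest real part of an eigenvalue of $\mathcal L$ on traceless matrices. If $\Delta_N>0$, the steady state $\rho_{ss}$ is unique, and we set $d(\rho,t)=\frac12\|e^{t\mathcal L}\rho-\rho_{ss}\|_1$.

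As $N\to\infty$, the matrices $H,L_a$ converge in distribution to a semicircular element $h$ and circular elements $c_a$, all free. These generate a tracial von Neumann algebra $(\mathcal A,\tau)$. We give $L^2(\mathcal A)$ the inner product $\langle x,y\rangle=\tau(x^*y)$ and norm $|x|$. The limit of $K$ is $k=i\alpha h+\gamma\sum_ac_a^*c_a$.

In case (D), put $\delta=\gamma(\sqrt m-1)^2$. In case (H), put
$$\delta=\frac{m\gamma}{(1+\gamma u_0)^2},\qquad\text{where } u_0>0\text{ solves }\quad u_0^2+m\Big(\frac{\gamma u_0}{1+\gamma u_0}\Big)^2=1.\tag{2}$$
This is the edge $x_{min}$ of [1,2], in parametric form.

**Definition 2 (Waiting-time operator).** Let $v_a(s)=\sqrt{2\gamma}\,c_ae^{-sk}$. For $\lambda<2\delta$ and $\beta\ge\frac12$, define
$$R(s)=\sum_a|v_a(s)\rangle\langle v_a(s)|,\qquad \Sigma_\lambda=\int_0^\infty e^{\lambda s}R(s)\,ds,\qquad P(\beta,\lambda)=\operatorname{Tr}\Sigma_\lambda^\beta .$$
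Here $R(s)$ and $\Sigma_\lambda$ act on $L^2(\mathcal A)$. Set
$$\Delta_*=\sup\{\lambda<2\delta:P(2,\lambda)<1\},\qquad \bar s=\int_0^\infty s\operatorname{Tr}R(s)\,ds,\qquad S=-\operatorname{Tr}\Sigma_0\log\Sigma_0 .$$

We will see that $\Sigma_0$ is a density operator and that $\Delta_*,\bar s,S$ are positive and finite. One may think of $\Sigma_0$ as the state of the record that one jump leaves in the environment.

The next lemma connects the limit to finite $N$. Let $G=(G_1,\dots,G_{2m+1})$ consist of $H$ and the normalized real and imaginary parts of the $L_a$. These are independent GUE matrices. A finite sum $T=\sum_ia_i\otimes b_i$ of noncommutative polynomials defines
$$T_N[X]=\sum_ia_i(G)Xb_i(G),\qquad T_\infty[x]=\sum_ia_ixb_i,\qquad \mathsf C(T)=\sum_i|a_i\rangle\langle b_i^*| .$$
The last two act on $L^2(\mathcal A)$, and $\mathsf C(T)$ is the Choi operator of $T$. We often write $\mathcal L$ for any of the corresponding forms of (1).

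**Lemma 1.** *Let $T$ be fixed, with all $a_i,b_i$ of degree at most $n$. There are finitely many polynomials $x_j,y_j$, independent of $N$, such that $F_N[X]=\sum_jx_j(G)\operatorname{tr}(y_j(G)X)$ satisfies*
$$\|T_N-F_N\|\le4(n+1)^4\|\mathsf C(T)\|_2\qquad\text{w.o.p.}$$
*The same bound holds for $T_\infty-F_\infty$, where $F_\infty[x]=\sum_jx_j\tau(y_jx)$. If all $b_i=1$, one can take $F=0$.*

The proof is in Appendix A. Our main results follow.

**Proposition 1 (Spectral Gap).** *In case (H), $\Delta_N\to\Delta_*$ almost surely, and $0<\Delta_*<2\delta$. The number $\Delta_*$ is the unique solution $\lambda<2\delta$ of*
$$\frac{m}{\pi^2\gamma^2}\iint_{\mathbb R^2}\left|\frac{b\,\bar b'}{1-u\bar u'-mb\,\bar b'}\right|^2dy\,dy'=1 .\tag{3}$$
*Here $u=u(\lambda/2+iy)$ and $b=\gamma u/(1+\gamma u)$, and primed quantities are evaluated at $y'$. The function $u(\zeta)$ is the solution of*
$$\zeta=u-\frac1u+\frac{m\gamma}{1+\gamma u}\tag{4}$$
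*that is analytic in $\operatorname{Re}\zeta<\delta$ and behaves as $-1/\zeta$ at infinity.*

Since $\Delta_N\le\|\mathcal L\|$, the mean gap also converges to $\Delta_*$. The identification of the mean gap with $2\delta$ therefore fails for every $m$ and $\gamma$ in case (H). It is recovered at the two extremes.

**Proposition 2 (Weak and Strong Dissipation).** *In case (H), with $m$ fixed, $\Delta_*/2\delta\to1$ as $\gamma\to0$ and as $\gamma\to\infty$. Thus $\Delta_*\sim2m\gamma$ as $\gamma\to0$. As $\gamma\to\infty$,*
$$\Delta_*\sim2^{1/3}\gamma^{-1/3}\quad(m=1),\qquad\qquad \Delta_*\sim2\gamma(\sqrt m-1)^2\quad(m\ge2).$$

For $m=1$ this is the scaling conjectured after Proposition 4 of [1], with the limit $N\to\infty$ taken first.

**Proposition 3 (Mixing Time).** *In cases (H) and (D), let $t_N=(\bar s/S)\log N$. Almost surely, for every $\varepsilon\in(0,1)$,*
$$\max_\rho d\big(\rho,(1+\varepsilon)t_N\big)\to0,\qquad \min_{\rho\ \mathrm{pure}}d\big(\rho,(1-\varepsilon)t_N\big)\to1 .$$

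The initial states here may depend on $H$ and the $L_a$.

### B. Discussion and Background

The edge $\delta$ goes back to Haake et al. [2]. Sá, Ribeiro and Prosen [3] studied the Lindbladian gap numerically and derived its weak and strong coupling limits by perturbative and Green's function arguments. For real symmetric jump operators, isolated midgap eigenvalues were found in [4]. Our results exclude eigenvalues with real part above $-\Delta_*+o(1)$ in the present ensembles, other than zero.

The spectral boundary for many jump operators was computed in [5]. Hontarenko, Tarnowski, Denisov and Życzkowski [6] recently included a Hamiltonian. They work with a model in which the recycling term is replaced by an independent Ginibre matrix, and derive an integral equation for its boundary. Equation (3) is a condition of a similar kind, proved here for the actual generator with finitely many jumps. Rigorous gap bounds for discrete-time random channels appear in [7,8].

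*Cutoff and entropy.* Quantum cutoff was formulated in [9]. Proposition 3 is a counterpart of cutoff at the entropic time for sparse Markov chains [10]. Bordenave and Lacoin [11] obtained entropic cutoff on graphs from spectral information and Haagerup's inequality. We are not aware of an earlier cutoff theorem for random Lindbladians.

*Methods.* Lemma 1 is a random matrix form of the Haagerup–Bożejko inequality [12], and is related to strong convergence [13,14]. Its proof compares moments with a one-matrix model, as Haagerup and Thorbjørnsen did for linear expressions [13]. To show that slow eigenvalues exist, we bound the trace of the propagator from below at long times. This reduction is due to Bordenave and Zhu [15], who treat random digraphs through a central limit theorem. We use instead anticoncentration and the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [16].

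We use the following standard facts [17,18].

- For a fixed polynomial $a$ and $\epsilon>0$, the events $|\operatorname{tr}a(G)-\tau(a)|>\epsilon$ and $\|G_i\|>2+\epsilon$ have probability at most $Ce^{-cN}$. Also $\mathbb E\|G_i\|^j\le C^j$ for $j\le N$.
- The expectation of a product of normalized traces of words in $G$ is a polynomial in $N^{-2}$, of degree at most the total length. Its constant term is the product of the free traces.
- (Rotfel'd) The function $\|\cdot\|_\beta^\beta$ is subadditive for $0<\beta\le1$. Hence $\|\cdot\|_\beta^{1/2}$ is subadditive for all $\beta\ge\frac12$.
- (Markov) A real polynomial $\psi$ of degree $q$ satisfies $\sup_{[0,a]}|\psi'|\le2q^2a^{-1}\sup_{[0,a]}|\psi|$.

We will truncate exponential series at order $At$. Given $C_0$, every sufficiently large $A$ satisfies
$$\sum_{j>At}\big((C_0t)^j/j!\big)^{1/2}\le e^{-At}\qquad(t\ge1).\tag{5}$$
Only finitely many values of $C_0$ will occur, depending on $m$ and $\gamma$ alone. We fix $A\ge10\delta$ large enough for all of them.

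## II. Evolution Between Jumps

### A. Resolvent and survival probability

Consider first case (H). The space $L^2(\mathcal A)$ is the full Fock space over the orthonormal letters $h,c_a,c_a^*$. Left multiplication by a letter creates that letter and annihilates its adjoint. For small $u\in\mathbb C\setminus\{0\}$, set
$$b=\frac{\gamma u}{1+\gamma u},\qquad \omega=\sum_ac_a^*\otimes c_a,\qquad \xi=\sum_{n\ge0}(-iu\,h-b\,\omega)^{\otimes n}.$$
Then
$$h\xi=h\otimes\xi-iu\xi,\qquad c_a\xi=(1-b)\,c_a\otimes\xi,\qquad \sum_ac_a^*c_a\xi=(1-b)(\omega\otimes\xi+m\xi).$$
Since $\gamma(1-b)=b/u$, these give $(k-\zeta)\xi=1/u$, with $\zeta$ as in (4). Hence $r:=(k-\zeta)^{-1}=u\xi$ and $u=\tau(r)$. For two spectral parameters we obtain
$$\langle r',r\rangle=\frac{u\bar u'}{D},\qquad \hat\sigma:=\langle r',(k+k^*)r\rangle=\frac{2m}{\gamma}\frac{b\bar b'}{D},\qquad D=1-u\bar u'-mb\bar b'.\tag{6}$$

In both cases, let $\varphi(s)=|e^{-sk}|^2$ be the probability of no jump up to time $s$.

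**Lemma 2.** *In cases (H) and (D):*

1. $\operatorname{Tr}R(s)=-\varphi'(s)\ge2\delta\varphi(s)$.
2. $\|e^{-sk}\|\le C(1+s)^4e^{-\delta s}$.
3. $\int_0^\infty e^{-zs}\varphi(s)\,ds\ne0$ *whenever* $\operatorname{Re}z>-2\delta$.

*Proof.* We have $-\varphi'=\langle e^{-sk},(k+k^*)e^{-sk}\rangle=\operatorname{Tr}R$. In case (D), the Marchenko–Pastur law gives $k\ge\delta$, which proves part 1.

In case (H), put $b_0=\gamma u_0/(1+\gamma u_0)$, $x=u/u_0$ and $y=1-b_0+b_0x$. By (2), $1+\gamma\delta=u_0^{-2}$ and $\gamma\delta\,u\bar u'=mb\bar b'y\bar y'$. Therefore
$$\langle r',(k+k^*-2\delta)r\rangle=\frac2\gamma\,\frac{E}{1-E},$$
where
$$E=mb\bar b'\,\frac{1-y\bar y'}{1-x\bar x'}=mb_0\,b\bar b'\left[1+(1-b_0)\frac{(1-x)(1-\bar x')}{1-x\bar x'}\right].$$
For small $u,u'$, the kernel $E$ is positive semidefinite. By the Schur product theorem, so is $\sum_{n\ge1}E^n$. Thus $k+k^*-2\delta$ is nonnegative on the closed span of the resolvents at large $\zeta$. That span contains $e^{-sk}$ by Cauchy's formula, which proves part 1.

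By (5), $e^{-sk}$ is within $e^{-As}$ in norm of a polynomial of degree $O(s)$. Apply Lemma 1 with $b_i=1$ to this polynomial. Since $|e^{-sk}|\le e^{-\delta s}$, part 2 follows.

For real $z$, the integral in part 3 is positive. For nonreal $z$, the function $e^{-s\operatorname{Re}z}\varphi(s)$ decreases strictly to zero by part 1. Its sine transform is therefore nonzero. ∎

By part 2, $u(\zeta)=\tau(r)$ is analytic in $\operatorname{Re}\zeta<\delta$. It satisfies (4) with denominators cleared, which excludes $u=0$ and $u=-1/\gamma$. So (6) continues to this half-plane. Taking $\zeta'=\zeta$ gives $D>0$, and hence $|u|<1$.

### B. The equation for the gap

Put $\sigma(s,s')=\sum_a\langle v_a(s'),v_a(s)\rangle$. Sign changes and permutations of the $c_a$ show that $\langle v_{a'}(s'),v_a(s)\rangle=\delta_{aa'}\sigma(s,s')/m$. For complex $z$ with $\operatorname{Re}z<2\delta$, it follows that
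$$\|\Sigma_z\|_2^2=\frac1m\iint e^{zs+\bar zs'}|\sigma(s,s')|^2\,ds\,ds'\le P(2,\operatorname{Re}z).\tag{7}$$
In particular $P(2,\cdot)$ is continuous and strictly increasing.

Lemma 2 gives $\operatorname{Tr}\Sigma_0=1$. The closure of the range of $\Sigma_0$ contains the independent vectors $c_1$ and $c_1k$. Thus $P(2,0)<1$, so $\Delta_*>0$ and $S>0$.

In case (H), $\hat\sigma$ is the double Laplace transform of $\sigma$. By Plancherel's theorem, $P(2,\lambda)$ is the left side of (3).

On $(0,u_0]$, the right side of (4) has derivative $1+u^{-2}(1-mb^2)\ge2$, and it equals $\delta$ at $u_0$. So $u(\zeta)$ extends analytically across $\zeta=\delta$, with $u(\delta)=u_0$. At $\lambda=2\delta$, the denominator $D$ is smooth near $y=y'=0$ and vanishes there, by (2). The integrand of (3) is then at least $c/(y^2+y'^2)$ near the origin.

By Fatou's lemma, $P(2,\lambda)\to\infty$ as $\lambda\uparrow2\delta$. This proves that $\Delta_*<2\delta$ and that $\Delta_*$ is the unique solution of (3).

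### C. Weak and strong dissipation

We prove Proposition 2. Let $x_\pm=(\sqrt m\pm1)^2$. From (2), $\delta\sim m\gamma$ as $\gamma\to0$, and $\delta/\gamma\to x_-$ as $\gamma\to\infty$. For $m=1$, the number $\epsilon=1-b_0$ satisfies $u_0^2=\epsilon(2-\epsilon)$ and $\gamma u_0\epsilon=1-\epsilon$. Hence $\delta=\gamma\epsilon^2\sim(4\gamma)^{-1/3}$ as $\gamma\to\infty$.

It remains to show, for fixed $\theta\in(0,1)$, that $P(2,\lambda)<1$ at $\lambda=2\theta\delta$ when $\gamma$ is small or large enough.

*Weak dissipation.* Since $kr=1+\zeta r$, we have $\hat\sigma=u+\bar u'+(\zeta+\bar\zeta')\langle r',r\rangle$. Combining this with (6),
$$\hat\sigma=\frac{\Gamma(u+\bar u')}{\Gamma-\zeta-\bar\zeta'},\qquad \Gamma=\frac{2m\gamma}{(1+\gamma u)(1+\gamma\bar u')}=2m\gamma+O(\gamma^2).$$
On the lines $\operatorname{Re}\zeta=\operatorname{Re}\zeta'=\theta\delta$, the denominator has modulus at least $c(\gamma+|y-y'|)$. Also $|u|\le C/(1+|y|)$, because $|u|<1$ and $\|k\|$ stays bounded. Integration gives $P(2,\lambda)=O(\gamma)$.

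*Strong dissipation.* As $\gamma\to\infty$, $k/\gamma$ converges in norm to $\sum_ac_a^*c_a$. The law of this element is
$$\mu(dx)=\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\,dx .$$
For fixed $s_1$, the part of $\Sigma_\lambda$ with $s\le s_0=s_1/\gamma$ converges in trace norm. By Lemma 2, the trace of the remainder is at most
$$\frac{e^{\lambda s_0}\varphi(s_0)}{1-\theta}\ \longrightarrow\ \frac1{1-\theta}\int e^{-2s_1(x-\theta x_-)}\mu(dx).$$
This is small for large $s_1$. Therefore
$$P(2,\lambda)\to\frac1m\iint\frac{4xy\,\mu(dx)\mu(dy)}{(x+y-2\theta x_-)^2}<\frac1m\Big(\int\frac{x\,\mu(dx)}{x-x_-}\Big)^2=1 .$$
The strict inequality is the arithmetic–geometric mean inequality. ∎

## III. The Propagator and the Lower Bound on the Gap

This section covers both cases.

### A. Choi operator of the propagator

The map $\mathsf C$ extends by continuity to sums $\sum_i a_i\otimes b_i$ with $\sum_i\|a_i\|\|b_i\|<\infty$. Let $E_t=\sum_{j\le At}(t\mathcal L)^j/j!$.

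The power $\mathcal L^j$ is a sum of $(m+2)^j$ terms $a\otimes b$ with $\|a\|\|b\|\le C^j$. This holds in $\mathcal A$, and at finite $N$ when $\max_i\|G_i\|\le3$. By (5), for $t\ge1$ and $\beta\ge\frac12$,
$$\|\mathsf C(e^{t\mathcal L}-E_t)\|_\beta\le e^{-At},\qquad \|e^{t\mathcal L}-E_t\|_{\beta\to\beta}\le e^{-At}.\tag{8}$$
For $\beta=2$, the second bound also holds on $L^2(\mathcal A)$.

**Lemma 3.** *$P(\beta,\lambda)$ is finite for $\beta\ge\frac12$ and $\lambda<2\delta$. If $P(\beta,\lambda)<1$, then $\|\mathsf C(E_t)\|_\beta\le Ce^{-\lambda t}$ for $t\ge1$.*

*Proof.* Define
$$\Omega=\int_0^\infty e^{\max(\lambda,0)s}\Big(|e^{-sk}\rangle\langle e^{-sk}|+|ke^{-sk}\rangle\langle ke^{-sk}|\Big)ds,\qquad \Omega'=2\gamma\sum_ac_a\Omega c_a^* .$$
The scalar inequality $|f(s)|^2\le\int_s^\infty(|f|^2+|f'|^2)$ for decaying $f$ gives the first bound below, and the others follow directly:
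$$e^{\lambda s}|e^{-sk}\rangle\langle e^{-sk}|\le\Omega,\qquad e^{\lambda s}R(s)\le\Omega',\qquad \Sigma_\lambda\le\Omega'.\tag{9}$$

For $j\le s\le j+1$, Taylor expansion and Cauchy–Schwarz give
$$|e^{-sk}\rangle\langle e^{-sk}|\le e\sum_{i\ge0}\frac1{i!}|k^ie^{-jk}\rangle\langle k^ie^{-jk}| .$$
So $\Omega$ is dominated by a sum of rank-one operators indexed by $i,j$, with traces at most $Ce^{-cj}\|k\|^{2i}/i!$. Rotfel'd's inequality shows that $\operatorname{Tr}\Omega^{1/2}$ and $\operatorname{Tr}\Omega'^{1/2}$ are finite. This proves the first claim and shows that $S<\infty$.

The Dyson series is
$$e^{t\mathcal L}=\sum_{n\ge0}\ \sum_{a_1,\dots,a_n}\int_{s_0+\dots+s_n=t}w\otimes w^*,\qquad w=e^{-s_0k}v_{a_1}(s_1)\cdots v_{a_n}(s_n).\tag{10}$$
Let $U$ be a Haar unitary free from $\mathcal A$. By unitary invariance of the Ginibre ensemble, replacing every $c_a$ by $Uc_a$ preserves the joint distribution. It also leaves $k$ unchanged.

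By freeness, $x_0\otimes\dots\otimes x_n\mapsto x_0Ux_1\cdots Ux_n$ is isometric on $L^2(\mathcal A)^{\otimes(n+1)}$, and the ranges for different $n$ are orthogonal. Hence the inner products of the words $w$ are those of the tensor products of their factors. With this identification, (9) gives
$$0\le\mathsf C(e^{t\mathcal L})\le e^{-\lambda t}\bigoplus_{n\ge0}\Omega\otimes\Sigma_\lambda^{\otimes n}.$$
By the min-max principle,
$$\operatorname{Tr}\mathsf C(e^{t\mathcal L})^\beta\le e^{-\beta\lambda t}\operatorname{Tr}\Omega^\beta\sum_nP(\beta,\lambda)^n .$$
Now use (8). ∎

### B. Absence of midgap states

Let $Q$ be the orthogonal projection onto traceless elements, at finite or infinite $N$. Let $\mathcal M$ be the algebra generated by $\mathcal A$ and $U$. The following lemma is proved in Appendix B.

**Lemma 4.** *Let $T=\sum_ia_i\otimes b_i$ with $a_i,b_i\in\mathcal A$ and $\sum_i\|a_i\|\|b_i\|<\infty$. Define $\Psi[x]=\sum_iUa_ixb_iU^*$ on $L^2(\mathcal M)$. Then $Q\Psi$ has spectral radius at most $\|\mathsf C(T)\|_2$. Moreover, $(Q\Psi)^n[1]\perp\mathcal A$ for all $n\ge1$.*

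**Lemma 5.** *For each $0<\lambda<\Delta_*$ there is $C$ such that, w.o.p.,*
$$\|e^{t\mathcal L}Q\|\le Ce^{-\lambda t}\quad\text{for all }t\ge0,\qquad \|\rho_{ss}\|_2\le CN^{-1/2}.\tag{11}$$

*Proof.* We first show that $\mathcal L_\infty$ has no traceless eigenvector with eigenvalue $\operatorname{Re}z>-\Delta_*$. Suppose $x$ is one. Transport it to $L^2(\mathcal M)$ by the embedding $h\mapsto h$, $c_a\mapsto Uc_a$, and set $y=zx+kx+xk^*$. By Lemma 2,
$$x=\int_0^\infty e^{-zs}e^{-sk}ye^{-sk^*}ds .$$
The eigenvalue equation reads $y=\Psi[y]$, where $\Psi$ is as in Lemma 4 with $\mathsf C(T)=\Sigma_{-z}$. By (7), $Q\Psi$ has spectral radius less than one. Since $y=\tau(y)1+Q\Psi[y]$, we get
$$y=\tau(y)\sum_{n\ge0}(Q\Psi)^n[1].$$
The terms with $n\ge1$ are orthogonal to $\mathcal A$, so
$$0=\tau(x)=\tau(y)\int_0^\infty e^{-zs}\varphi(s)\,ds .$$
Lemma 2 forces $\tau(y)=0$. Then $y=0$ and $x=0$, a contradiction.

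Now fix $\lambda<\lambda''<\lambda'<\Delta_*$. Apply Lemma 1 to $E_\ell$, and use Lemma 3 with $\beta=2$ together with (8). For each fixed $\ell\ge1$ we get finite-rank maps with
$$\|e^{\ell\mathcal L_\infty}-F_\infty\|\le\theta_\ell,\qquad \|e^{\ell\mathcal L_N}-F_N\|\le\theta_\ell\ \text{ w.o.p.},\qquad \theta_\ell=C\ell^4e^{-\lambda'\ell}.$$
So $e^{\mathcal L_\infty}$ has essential spectral radius at most $e^{-\lambda'}$. By spectral mapping in the Calkin algebra, $\mathcal L_\infty-z$ is Fredholm on the half-plane $\operatorname{Re}z>-\lambda'$.

The traceless subspace is invariant and has codimension one, so the restriction to it is also Fredholm. Its index is zero, because the half-plane is connected and contains regular points. We showed above that it is injective, so it is invertible. Hence $\|e^{\ell\mathcal L_\infty}Q\|\le Ce^{-\lambda''\ell}$.

The norm of $F_NQ$ is a continuous function of finitely many normalized traces. So $\|F_NQ\|\le\|F_\infty Q\|+\theta_\ell$ w.o.p. For one sufficiently large $\ell$ we obtain, w.o.p.,
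$$\|e^{\ell\mathcal L_N}Q\|\le Ce^{-\lambda''\ell}+3\theta_\ell\le e^{-\lambda\ell}.$$
Iteration gives the first bound in (11). The second follows from $\rho_{ss}=N^{-1}\big(1+\int_0^\infty e^{t\mathcal L}\mathcal L[1]\,dt\big)$. ∎

By the Borel–Cantelli lemma, $\liminf\Delta_N\ge\Delta_*$ almost surely.

## IV. The Upper Bound on the Gap

We now work in case (H). Because $\mathcal L$ is not normal, slow decay of a norm need not produce a slow eigenvalue. We instead show that
$$f=\operatorname{Tr}E_t-1$$
is not too small at a time $t$ of order $\log N$. We compute a combination of second derivatives of $f$, and then use the fact that a polynomial is rarely much smaller than its derivatives.

### A. A second derivative of the form factor

For a fixed matrix $X$, let $\partial_X$ be the derivation on polynomial functions of the matrix entries given by
$$\partial_XH=0,\qquad \partial_XL_a=XL_a,\qquad \partial_XL_a^*=-L_a^*X .$$
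It annihilates $K$ and $K^*$. For a superoperator $T=\sum_iX_i\otimes Y_i$, put $\mathcal B(T,f)=-N^{-2}\sum_i\partial_{X_i}\partial_{Y_i}f$. The matrices $X_i,Y_i$ are held fixed during differentiation. Define
$$Z_N=\mathcal B\big(\mathcal J(E_t-E_{2t}),f\big).$$

The superoperator $a\otimes b$ has trace $N^2\operatorname{tr}a\operatorname{tr}b$. So $Z_N$ is an $N$-independent linear combination of products of two normalized traces, of total length $O(t)$. Replacing $\operatorname{tr}$ by $\tau$ defines its limit $Z_\infty$.

**Lemma 6.** *There are constants $c,c_1,c_2>0$ such that, for every large $n$, some $t\in[c_1n,c_2n]$ satisfies $Z_\infty\ge c\,t^{-1}e^{-2\Delta_*t}$.*

*Proof.* The limiting value of $\mathcal B(\mathcal J\mathcal L^i,\operatorname{Tr}\mathcal L^j)$ is at most $C^{i+j+1}$ in modulus. All series below therefore converge absolutely. For $A$ large, replacing the truncations by full exponentials changes $Z_\infty$ by $O(e^{-10\delta t})$.

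Expand $e^{t\mathcal L}$ by (10). The word $w$ with no jumps has zero derivative. The other words have $\tau(w)=0$, by invariance under $c_a\mapsto e^{i\phi}c_a$. So one derivative must fall on each of $\tau(w)$ and $\tau(w^*)$.

Let $\tilde w$ be the sum of the $n$ cyclic rotations of $v_{a_1}(s_1)\cdots v_{a_n}(s_n+s_0)$. Then
$$\tau(\partial_xw)=\tau(x\tilde w),\qquad \tau(\partial_xw^*)=-\tau(x\tilde w^*).$$
The expansion of $\mathcal Je^{t'\mathcal L}$ consists of terms $x\otimes x^*$, where $x$ is a nonempty product of factors $v_a(s)$. Phase invariance gives $\tau(x\tilde w)=0$. So the pair $(x,w)$ contributes $|\langle x,\tilde w\rangle|^2$.

Define
$$R_n(t)=\int_{s_1+\dots+s_n=t}R(s_1)\otimes\dots\otimes R(s_n),\qquad \mathbf R(t)=\bigoplus_{n\ge1}\sqrt n\,\Pi_nR_n(t).$$
Here $\Pi_n$ projects onto cyclically invariant tensors, and it commutes with $R_n(t)$. Integrating over $s_0$ at fixed $s_n+s_0$ produces a factor equal to this merged waiting time. By cyclic symmetry, that factor can be replaced by $t/n$. Thus the sum of $|\tilde w\rangle\langle\tilde w|$ over words with $n$ jumps is $tn\,\Pi_nR_n(t)$, and
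$$Z_\infty=t\operatorname{Tr}\big[(\mathbf R(t)-\mathbf R(2t))\,\mathbf R(t)\big]+O(e^{-10\delta t}).\tag{12}$$

By (9), $R_n(t)\le e^{-\lambda t}\,\Omega'\otimes\Sigma_\lambda^{\otimes(n-1)}$. Hence
$$\|\mathbf R(t)\|_2\le Ce^{-\lambda t}\qquad\text{for each }\lambda<\Delta_*.\tag{13}$$

In the other direction, $\int e^{\lambda t}R_n(t)\,dt=\Sigma_\lambda^{\otimes n}$. Write $n\Pi_n$ as the sum of the cyclic shifts. Each shift has nonnegative trace against a tensor power of a positive operator. Keeping only the identity gives
$$\Big\|\int_0^\infty e^{\Delta_*t}\sqrt n\,\Pi_nR_n(t)\,dt\Big\|_2^2\ge P(2,\Delta_*)^n=1 .$$

We also have $\int e^{\lambda t}\operatorname{Tr}R_n(t)\,dt=P(1,\lambda)^n$. Use this once with $\lambda$ so negative that $P(1,\lambda)\le\frac14$, and once with $\lambda\in(\Delta_*,2\delta)$. For small $c_1$ and large $c_2$, it shows that the times outside $[c_1n,c_2n]$ contribute at most $2\sqrt n\,2^{-n}$ to the norm above.

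So for large $n$, some $t\in[c_1n,c_2n]$ has $\|\mathbf R(t)\|_2\ge e^{-\Delta_*t}/(2c_2n)$. By (13), $\|\mathbf R(2t)\|_2$ is negligible in comparison. The lemma follows from (12). ∎

### B. Logarithmic times

Fix $\lambda=\Delta_*-\epsilon>0$. Let $\mathcal G$ be the event that (11) holds and $\max_i\|G_i\|\le3$. This event does not depend on $t$.

On $\mathcal G$ we have $\|\mathcal J(E_t-E_{2t})\|\le Ce^{-\lambda t}$, because $e^{2t\mathcal L}-e^{t\mathcal L}=\int_t^{2t}e^{s\mathcal L}\mathcal L\,ds$. Expanding this superoperator in matrix units gives
$$|Z_N|\le CN^2e^{-\lambda t}\max_{X,Y}|\partial_X\partial_Yf|,\tag{14}$$
where $X,Y$ range over matrix units. Next,
$$\partial_X\partial_Y\operatorname{Tr}e^{t\mathcal L}=t\operatorname{Tr}\big(e^{t\mathcal L}\partial_X\partial_Y\mathcal L\big)+t\int_0^t\operatorname{Tr}\big(e^{(t-s)\mathcal L}(\partial_X\mathcal L)e^{s\mathcal L}(\partial_Y\mathcal L)\big)ds .$$
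Every derivative of $\mathcal L$ has traceless range, so (11) applies to each exponential. With (5) for the truncation error, this gives $|Z_N|\le CN^4t^2e^{-2\lambda t}$ on $\mathcal G$.

Off $\mathcal G$ we use $|Z_N|\le(C+C\max_i\|G_i\|)^{Ct}$. By Cauchy–Schwarz, this event contributes at most $e^{Ct-c\sqrt N}$ to the second moment when $N\ge t^3$. Also $|Z_\infty|\le Cte^{-2\lambda t}$ by (12) and (13). Hence, for large $t$,
$$\mathbb E|Z_N-Z_\infty|^2\le CN^8t^4e^{-4\lambda t}\qquad\text{for all }N\ge N_0:=\lceil t^3\rceil .$$

Write $\psi(1/N)=N^{-8}\,\mathbb E|Z_N-Z_\infty|^2$. By the genus expansion, $\psi$ is a polynomial of degree $q=O(t)$ that vanishes to order ten at zero.

Every point of $[0,1/N_0]$ is within $1/(2N_0^2)$ of some $1/N$ with $N\ge N_0$. Since $q^2/N_0\le\frac12$ for large $t$, Markov's inequality gives $\sup|\psi|\le Ct^4e^{-4\lambda t}$ on this interval. Ten more applications give $\sup|\psi^{(10)}|\le Ct^{54}e^{-4\lambda t}$. By Taylor's theorem,
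$$\mathbb E|Z_N-Z_\infty|^2\le Ct^{54}e^{-4\lambda t}N^{-2}\qquad(N\ge N_0).$$

Fix a large $\kappa$. Take $t$ from Lemma 6 with $n=\lceil\kappa\log N\rceil$, and take $\epsilon=1/(8c_2\kappa)$. Chebyshev's inequality gives
$$\mathbb P\big(|Z_N|<Z_\infty/2\big)\le Ct^{56}N^{-3/2},\tag{15}$$
which is summable in $N$.

### C. Anticoncentration

Let $p$ be a real polynomial of degree at most $q$ in independent standard Gaussians $g_i$. Then
$$\mathbb P\big(|\partial p/\partial g_i|>M|p|\big)\le q^2/M .$$
Indeed, fix the other variables. The event forces $g_i$ to lie within $q/M$ of one of at most $q$ complex roots, and the Gaussian density is less than $\frac12$.

The function $f$ is a real polynomial of degree $O(t)$ in the $(2m+1)N^2$ standard coordinates of $G$. Apply the bound with $M=N^6$ to $f$ and to each of its first derivatives. Outside an event of probability $O(t^2N^{-2})$, all first and second derivatives of $f$ are at most $N^{12}|f|$ in modulus.

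On $\mathcal G$, $\partial_X\partial_Yf$ is a combination of $O(N^4)$ such derivatives with coefficients $O(N)$. Combining (14), (15) and Lemma 6, we find that almost surely, for all large $N$,
$$|f|\ge N^{-20}e^{-(\Delta_*+\epsilon)t}.$$
On the other hand, $|f|\le N^2(e^{-\Delta_Nt}+e^{-At})$. Therefore
$$\min(\Delta_N,A)\le\Delta_*+\epsilon+\frac{23}{c_1\kappa}.$$
Since $A>\Delta_*$, letting $\kappa\to\infty$ through the integers gives $\limsup\Delta_N\le\Delta_*$ almost surely. This completes the proof of Proposition 1. ∎

## V. Mixing Time

We return to both cases and put $\eta=S/\bar s$.

The eigenvalues of $\Sigma_\lambda$ are continuous in $\lambda$. For $\lambda\le\delta$ they are dominated by those of $\Sigma_\delta$, whose square roots are summable. So $\partial_\beta P$ is continuous near $(1,0)$, and
$$P(1+\theta,\lambda)=1+\bar s\lambda-S\theta+o(|\theta|+|\lambda|).$$
Fix a small $\epsilon>0$. For sufficiently small $\theta>0$, the expansion shows that
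$$P\Big(1+\theta,\frac{\theta(\eta-\epsilon)}{1+\theta}\Big)<1,\qquad P\Big(1-\theta,-\frac{\theta(\eta+\epsilon)}{1-\theta}\Big)<1 .$$

Let $\ell$ be large and fixed. Diagonalizing the self-adjoint finite-rank operator $\mathsf C(E_\ell)$ gives $E_\ell=\sum_jp_j\,a_j\otimes a_j^*$. Here the $p_j$ are real and the $a_j$ are orthonormal polynomials of degree at most $2A\ell$. Lemmas 3 and 1 give
$$\sum_j|p_j|^{1+\theta}\le Ce^{-\theta(\eta-\epsilon)\ell},\qquad \sum_j|p_j|^{1-\theta}\le Ce^{\theta(\eta+\epsilon)\ell},\qquad \|a_j(G)\|^2\le C\ell^8,\tag{16}$$
the last one w.o.p. The constant $C$ does not depend on $\ell$. Everything below holds w.o.p., simultaneously for all initial states.

### A. Before the cutoff

Let $\beta=1-\theta$. By (8), (16) and Rotfel'd's inequality, for $\ell$ large,
$$\|e^{\ell\mathcal L}X\|_\beta^\beta\le e^{\theta(\eta+2\epsilon)\ell}\|X\|_\beta^\beta .$$
For a pure state $\rho$ and a multiple $t$ of $\ell$, the state $\rho_t=e^{t\mathcal L}\rho$ therefore satisfies $\operatorname{Tr}\rho_t^{1-\theta}\le e^{\theta(\eta+2\epsilon)t}$.

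Let $\Pi$ project onto the eigenvalues of $\rho_t$ that exceed $e^{-(\eta+3\epsilon)t}$. The remaining eigenvalues sum to at most $e^{-\theta\epsilon t}$. The rank of $\Pi$ is at most $e^{(\eta+3\epsilon)t}$, so (11) gives
$$\operatorname{Tr}(\Pi\rho_{ss})\le C\big(e^{(\eta+3\epsilon)t}/N\big)^{1/2}.$$
Thus $d(\rho,t)\to1$ at $t=\log N/(\eta+4\epsilon)+O(1)$.

### B. After the cutoff

Let $T_0$ be the part of $E_\ell$ with $|p_j|\le e^{-(\eta-2\epsilon)\ell}$, and let $T_1=e^{\ell\mathcal L}-T_0$. By (16), the omitted $|p_j|$ sum to at most $Ce^{-\theta\epsilon\ell}$, and $\|\mathsf C(T_0)\|_2^2\le Ce^{-(\eta-2\epsilon)\ell}$. Hence
$$\|T_1\|_{1\to1},\ \|T_1\|_{2\to2}\le q_\ell:=C\ell^8e^{-\theta\epsilon\ell}+e^{-A\ell}.$$
Take $\ell$ so large that $q_\ell^{\,\epsilon}\le\frac18$. Since $e^{\ell\mathcal L}$ contracts the trace norm, $\|T_0\|_{1\to1}\le2$. For $\ell$ large, Lemma 1 gives
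$$\|T_0X\|_2\le\vartheta\|X\|_2+C_\ell N^{-1/2}\|X\|_1,\qquad \vartheta=e^{-(\eta-3\epsilon)\ell/2}.\tag{17}$$
The last term bounds the finite-rank part.

Expand $e^{n\ell\mathcal L}\rho=(T_0+T_1)^n\rho=\rho'+\rho''$, where $\rho''$ collects the words with at least $\epsilon n$ factors $T_1$. Then
$$\|\rho''\|_1\le4^nq_\ell^{\,\epsilon n}\le2^{-n}.$$
Iterating (17) along each remaining word gives
$$\|\rho'\|_2\le2^n\big(\vartheta^{(1-\epsilon)n}+C_\ell\,n2^nN^{-1/2}\big).$$
Choose the least $n$ with $\vartheta^{(1-\epsilon)n}\le N^{-1/2}$. If $\ell$ was taken large enough, then $\|\rho'\|_2\le N^{\epsilon-1/2}$ for large $N$.

Finally, apply (11) with $\lambda=\Delta_*/2$ to the traceless matrix $\rho'-(\operatorname{Tr}\rho')\rho_{ss}$. After a further time $s=2\epsilon\lambda^{-1}\log N$, its trace norm is at most
$$C\sqrt N\,e^{-\lambda s}N^{\epsilon-1/2}=CN^{-\epsilon}.$$
Also $|\operatorname{Tr}\rho'-1|\le2^{-n}$. Thus $\max_\rho d(\rho,t)\to0$ at
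$$t=\Big(\frac1{(1-\epsilon)(\eta-3\epsilon)}+\frac{4\epsilon}{\Delta_*}\Big)\log N+O(1).$$
The distance is nonincreasing in $t$, and $\epsilon$ is arbitrary. Proposition 3 follows by the Borel–Cantelli lemma. ∎

## VI. Conclusion

The function $P(\beta,\lambda)$ controls both time scales. In case (H), the gap is the point where the curve $P=1$ meets $\beta=2$. In both cases, the slope of that curve at $(\beta,\lambda)=(1,0)$ is the entropy rate $S/\bar s$, which fixes the mixing time.

We have not determined the width of the cutoff window or the rate at which $\Delta_N$ converges. The results assume that $m$ and $\gamma$ are fixed. They do not cover a single jump operator without a Hamiltonian, or Hermitian or low-rank jump operators.

## Appendix A: Proof of Lemma 1

For a word $w$ in the indices of $G$, let $G_w$ be the corresponding product. The free Wick polynomials are defined by $W_\emptyset=1$ and
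$$W_{iw}=G_iW_w-W_{w^-}.$$
The last term is present only when $w=iw^-$. These polynomials form an orthonormal basis of $L^2(\mathcal A)$.

Let $V_{w,w'}[X]={:}G_wXG_{w'}{:}$, where the colons denote ordinary Gaussian Wick ordering of the matrix entries. We write $\simeq$ when, for every $\epsilon>0$, the difference has norm at most $\epsilon$ outside an event of probability $Ce^{-cN}$.

*Step 1: Wick ordering.* The Gaussian product rule gives
$$G_iV_{w,w'}[X]=V_{iw,w'}[X]+\sum_{w=piq}{:}\operatorname{tr}(G_p)\,G_qXG_{w'}{:}+\sum_{w'=piq}{:}\operatorname{tr}(G_{pw}X)\,G_q{:}\,.$$

In each of the two sums, Wick ordering factorizes over the trace and the remaining factor, up to $O(N^{-2})$. To see this, write the Wick product as a signed sum over partial pairings. A contraction within one factor follows the rule $G_iYG_i\to\operatorname{tr}Y$. A contraction between a trace and another factor follows $\operatorname{tr}(G_iY)\,G_i\to N^{-2}Y$. If a pairing joins the two factors, perform that contraction first to extract $N^{-2}$. What remains is a product of normalized traces times $G_pXG_q$ or $\operatorname{tr}(G_pX)G_q$. Such maps have bounded norm when the $G_i$ do.

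Take $w'=\emptyset$ and use $\operatorname{tr}W_p\simeq0$ for $p\neq\emptyset$. Induction gives ${:}G_w{:}\simeq W_w$. A second induction, on the length of $w$, gives
$$V_{w,w'}\simeq W_w\otimes W_{w'}-F_{w,w'},\tag{18}$$
where $F_{\emptyset,w'}=0$ and
$$F_{iw,w'}[X]=G_iF_{w,w'}[X]-F_{w^-,w'}[X]+\sum_{w'=piq}W_q\operatorname{tr}(W_{pw}X).$$
These maps have the finite-rank form required in the lemma. They vanish when $w'=\emptyset$.

*Step 2: One matrix.* For a single GUE matrix, words are labeled by their lengths $p,q\le n$. The $W_j$ are Chebyshev polynomials, with $|W_j|=1$ and $\sup_{[-2,2]}|W_j(x)|=j+1$. The recursion is solved by
$$F_{p,q}[X]=\sum_{i<p}\sum_{j<q}W_{p-1-i}W_{q-1-j}\operatorname{tr}(W_{i+j}X).$$
Each term has norm at most $p+o(1)$. So $\|V_{p,q}\|\le(n+1)^2+n^3+o(1)\le2(n+1)^3$, outside an event of probability $Ce^{-cN}$.

On that event, use $\|V_{p,q}\|\le C(1+\|G_1\|)^{2n}$ and Cauchy–Schwarz. With $r=\lceil\sqrt N\rceil$ and $N$ large, we obtain
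$$\mathbb E\operatorname{Tr}(V_{p,q}^*V_{p,q})^r\le2N^2\big(2(n+1)^3\big)^{2r}.\tag{19}$$

*Step 3: Comparison.* Let $V=\sum z_{w,w'}V_{w,w'}$, summed over words of lengths $p$ and $q$. Wick's formula gives
$$\mathbb E\operatorname{Tr}(V^*V)^r=\sum_\pi\nu_\pi(N)\operatorname{val}_\pi(z).$$
The sum runs over pairings in which no pair lies inside one of the $2r$ factors. The weight $\nu_\pi(N)$ is a power of $N$, so it is positive, and it is the same as for a single matrix. The number $\operatorname{val}_\pi(z)$ is the contraction of $2r$ copies of the tensor $z$ or $\bar z$ along $\pi$.

Contracting two tensors along all their common indices gives a tensor whose $\ell^2$ norm is at most the product of their $\ell^2$ norms. This operation creates no self-contractions, so it can be repeated. Hence $|\operatorname{val}_\pi(z)|\le\|z\|_{\ell^2}^{2r}$.

For a single matrix with coefficient one, every $\operatorname{val}_\pi$ equals one. The moment of $V$ is therefore at most $\|z\|_{\ell^2}^{2r}$ times (19). It follows that
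$$\|V\|\le3(n+1)^3\|z\|_{\ell^2}$$
outside an event of probability $2N^2(2/3)^{2r}$.

*Step 4: Summation.* Expand $T$ in the basis $W_w\otimes W_{w'}$. The coefficients have $\ell^2$ norm $\|\mathsf C(T)\|_2$. The norms of the $(n+1)^2$ homogeneous parts thus sum to at most $(n+1)\|\mathsf C(T)\|_2$. Step 3 and (18) give the bound at finite $N$.

Apply this bound to $x(G)$ for a polynomial $x$, and let $N\to\infty$. Since polynomials are dense in $L^2(\mathcal A)$, this gives the bound for $T_\infty-F_\infty$. ∎

## Appendix B: Proof of Lemma 4

The space $L^2(\mathcal M)$ is spanned by $1$ and the reduced words. These alternate between traceless elements of $\mathcal A$ and nonzero powers of $U$. Words of different patterns are orthogonal.

Let $\mathcal X$ be the closed span of the words beginning with a positive power of $U$. Let $\mathcal Y$ be the closed span of those ending with a negative power. Put $\mathcal X'=\mathcal X\oplus\mathbb C1$. The projections onto these spaces commute. Freeness gives three facts, for $a,b\in L^2(\mathcal A)$:

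- **(a)** $a\otimes x\mapsto Uax$ is isometric for $x\in\mathcal X'$, with values in $\mathcal X$.
- **(b)** $y\otimes a\mapsto yUa$ is isometric for $y\in\mathcal Y^\perp$.
- **(c)** $a\otimes x\otimes b\mapsto axb$ is isometric for $x$ in the span of words that begin and end with powers of $U$.

We show that $Q\Psi$ preserves the chain
$$\mathcal X\cap\mathcal Y\subset\mathcal X\subset\mathcal X+\mathcal Y\subset1^\perp\subset L^2(\mathcal M),$$
and that each diagonal block has norm at most $\|\mathsf C(T)\|_2$. Both properties pass to limits, so we may assume that $T$ is a finite sum. The singular value decomposition of $\mathsf C(T)$ then gives
$$\Psi[x]=\sum_jp_j\,e_jxf_j^*,\qquad e_j=Ua_j,\quad f_j=Ua_j',$$
where $(a_j)$ and $(a_j')$ are orthonormal families in $\mathcal A$ and $p_j\ge0$.

If $x\in\mathcal X$, then $xf_j^*\in\mathcal X'$, so $\Psi[x]\in\mathcal X$ by (a). Taking adjoints shows that $\mathcal Y$ is also invariant. This proves invariance of the chain.

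On $\mathcal X\cap\mathcal Y$, fact (c) gives $|\Psi[x]|^2=|x|^2\sum_jp_j^2$.

For the second block, take $x,y\in\mathcal X\cap\mathcal Y^\perp$. Then $xf_j^*\in\mathcal X'$ and $e_j^*y\in\mathcal Y^\perp$. Since the two projections commute,
$$\langle y,\Psi[x]\rangle=\sum_jp_j\big\langle P_{\mathcal X'}(e_j^*y),\,P_{\mathcal Y^\perp}(xf_j^*)\big\rangle .$$
By (a), (b) and Bessel's inequality,
$$\sum_j|P_{\mathcal X'}(e_j^*y)|^2\le|y|^2,\qquad \sum_j|P_{\mathcal Y^\perp}(xf_j^*)|^2\le|x|^2 .$$
So this block has norm at most $\max_jp_j$. The third block, on $\mathcal Y\cap\mathcal X^\perp$, follows by taking adjoints.

For the fourth block, let $x$ be orthogonal to $1$, $\mathcal X$ and $\mathcal Y$. Then $U^*xU$ is spanned by words that begin and end with powers of $U$. By (c), $|\Psi^*[x]|^2=|x|^2\sum_jp_j^2$. The last block is zero because of $Q$. The spectral radius bound follows.

Finally, $Q\Psi[1]=Ua_0U^*$ for a traceless $a_0\in\mathcal A$. This lies in $\mathcal X\cap\mathcal Y$, which is invariant and orthogonal to $\mathcal A$. ∎
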